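# ANDERSON ACCELERATION OF PROJECTED GRADIENT DESCENT AT DEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how regular a projection must be for Anderson acceleration of projected gradient descent to be locally stable. Under the usual bound on the extrapolation weights, differentiability at the fixed point is known to suffice, and strong semi-smoothness has been proposed as a substitute. We show that, among directionally differentiable projections, there is no substitute. If the projection onto a convex set has a kink of any kind, then for every finite memory the method is unstable for some strongly convex quadratic over a product of a plane and copies of that set. For nonnegative least squares, we construct instances on which the iterates diverge geometrically from all but an arbitrarily small fraction of the feasible starting points in an arbitrarily small cube at the solution. The weights along these runs are unique and bounded.

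***Index Terms*—** Anderson acceleration, projected gradient descent, semi-smoothness, strict complementarity

## 1. INTRODUCTION

Extrapolation methods speed up an iteration by recombining its recent history. A prominent example is Anderson acceleration (AA) [1, 2], which needs no problem parameters and is now widely used in optimization [3]. Its basic guarantee is due to Toth and Kelley [4]: for a smooth contraction, AA converges locally as long as its weights stay bounded.

Constraints make the iteration non-smooth. Mai and Johansson [5] proposed to accelerate the auxiliary sequence of projected gradient descent (PGD), which keeps the primal iterates feasible, and stated a local convergence theorem for strongly semi-smooth projections. Their later paper [6] assumes instead a non-degeneracy condition that makes the mapping differentiable at its fixed point. Other local results for general memory also rely on differentiability [7, 8], or on a non-smooth part with a small Lipschitz constant [9]. Smoothing [10] and safeguarding [6, 8, 11] give guarantees for modified methods.

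Several negative results are known. With memory one, AA can approach a cycle [6]. Quartz, Liu and De Sterck [12] found the sharp contraction factor for its global convergence, and constructed a divergent orbit for every larger memory. Lerman and Zhang [13] obtained divergence from nearby points by choosing among non-unique weights. All these mappings are differentiable at their fixed points, so none of them can show local failure with bounded weights.

This leaves open which kinks in the projection the method of [5] can tolerate. We prove that, in the worst case, it tolerates none. In contrast to the earlier examples, the failure is local, holds for every memory on an open set of starting points, and has unique bounded weights. The objective is quadratic, so the constraints are its only cause. In particular, the semi-smooth guarantee in [5] does not hold as stated.

## 2. NONLINEAR ACCELERATION OF PROJECTED GRADIENT DESCENT

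Consider the problem

$$\underset{x\in\mathcal C}{\text{minimize}}\ f(x),\tag{1}$$

where $\mathcal C$ is closed and convex and $f$ is a strongly convex quadratic with $L=\|\nabla^2f\|$. For $0<\gamma\le1/L$, the mapping

$$g(y)=\Pi_{\mathcal C}(y)-\gamma\nabla f(\Pi_{\mathcal C}(y))\tag{2}$$

is a contraction, and its fixed point $y^\star$ gives the solution $x^\star=\Pi_{\mathcal C}(y^\star)$. The method of [5] is Algorithm 1. Its weights are unique exactly when the residuals in the window $I_k$ are affinely independent.

**Algorithm 1** AA-PGD

**Input:** $y_0$, $m\ge1$

1. **for** $k=0,1,\dots$ **do**
2. $\quad I_k\leftarrow\{\max(0,k-m),\dots,k\}$ and $r_k\leftarrow g(y_k)-y_k$
3. $\quad\alpha^k\leftarrow\operatorname{argmin}_{\alpha^\top\mathbf 1=1}\|\sum_{i\in I_k}\alpha_ir_i\|$
4. $\quad y_{k+1}\leftarrow\sum_{i\in I_k}\alpha_i^kg(y_i)$ and $x_{k+1}\leftarrow\Pi_{\mathcal C}(y_{k+1})$
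5. **end for**

Let $\mathcal K\subseteq\mathbb R^p$ be a closed convex set whose projection is directionally differentiable at $z^\circ$, as every semi-smooth projection is. For Lipschitz mappings in finite dimension, the directional derivative is a first-order approximation [15], so

$$\Pi_{\mathcal K}(z^\circ+z)=\Pi_{\mathcal K}(z^\circ)+z+E(z)+o(\|z\|),\tag{3}$$

with $E$ Lipschitz and positively homogeneous. The projection is differentiable at $z^\circ$ if and only if $E$ is linear. For polyhedral sets, this is strict complementarity [14, Chapter 4].

## 3. STABILITY GUARANTEE AND ITS CONVERSE

We use a weak notion of stability, which asks for no convergence rate.

**Definition 1.** *The point $y^\star$ is stable under bounded weights if, for every $M$ and $R>0$, there is $R_0>0$ such that $\|y_0-y^\star\|\le R_0$ and $\max_{j<k}\|\alpha^j\|_1\le M$ imply $\|y_k-y^\star\|\le R$.*

**Theorem 1.** *Let $m\ge1$ and let $\Pi_{\mathcal K}$ be directionally differentiable at $z^\circ$. The following are equivalent:*

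*i) $\Pi_{\mathcal K}$ is differentiable at $z^\circ$.*

*ii) For all $N$, $f$ and $\gamma\le 1/L$ such that $\mathcal C=\mathbb R^2\times\mathcal K^N$ and $y^\star=(0,z^\circ,\dots,z^\circ)$, the point $y^\star$ is stable under bounded weights.*

*If i) fails, one of these problems admits constants $M,R>0$ and a nonempty open cone $\mathcal U$ with the following property. Every run with $y_0\in y^\star+\mathcal U$ leaves the ball of radius $R$ about $y^\star$, and until then its weights are unique and satisfy $\|\alpha^k\|_1\le M$.*

The implication i) ⇒ ii) is the argument of [4]; see also [6, 8]. The converse is our contribution. For the orthant, divergence can even be the typical outcome.

**Theorem 2.** *For every $m\ge1$ and $\pi_0<1$, there are a nonsingular matrix $G\in\mathbb R^{n\times n}$ and constants $M$, $c_0>0$, $\chi>1$ with the following property. Apply AA-PGD with $\gamma=1/L$ to*

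$$\underset{x\ge0}{\text{minimize}}\ \tfrac12\|Gx\|^2,\tag{4}$$

*with $y_0=x_0$ uniformly distributed in $[0,R]^n$, where $R>0$ is arbitrary. With probability at least $\pi_0$, all weights are unique and*

$$\|\alpha^k\|_1\le M,\qquad\|x_k\|\ge c_0\chi^k\|x_0\|\qquad\text{for all }k.$$

**Remark 1.** For (4), $g$ is a piecewise linear contraction. Hence $I-g$ is strongly semi-smooth and all its generalized Jacobians are nonsingular. These runs satisfy Assumption 1 of [5] and contradict Theorem 1 and Proposition 3 there. The argument in [5] needs its inequality (12), a linearization by one fixed matrix. Semi-smoothness only supplies a matrix that depends on the point.

**Remark 2.** Our instances depend on $m$. They are large and ill-conditioned, and $\chi$ is close to one. For $m=1$, some restriction of this kind is necessary, since AA converges whenever the contraction factor is below $(3+2\sqrt5)/11$ [12].

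The proof has two parts. Section 4 constructs an attracting cycle for a model of AA in a narrow curved valley. Section 5 builds this valley from copies of the kink $E$, and shows that each turn of the cycle moves the iterates slightly away from the solution.

## 4. A MODEL ITERATION

Let $h:[-1,4]\to\mathbb R^d$. The model starts from two points $P_0,P_1$, where $P_k=(t_k,u_k)\in\mathbb R\times\mathbb R^d$. With $v_i=h(t_i)-u_i$, it sets, for $k\ge1$,

$$\alpha^k=\underset{\alpha^\top\mathbf 1=1}{\operatorname{argmin}}\Big\|\sum_{i\in I_k}\alpha_i(t_i,v_i)\Big\|,\qquad P_{k+1}=\sum_{i\in I_k}\alpha_i^k\,(t_i,h(t_i)).\tag{5}$$

We call $(t_i,v_i)$ the residual and $t_i$ the abscissa of $P_i$. As in [12], we design an orbit first and fit the mapping afterwards. To this end, we temporarily let $h$ depend periodically on the index $i$, and call such a model *clocked*.

**Lemma 1.** *For small $\varepsilon>0$, there is a clocked model with $m=1$, $d=2$ and period six that has a cycle $(T_j,U_j)$ with $U_1=0$ and*

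$$T_0=2+O(\varepsilon),\quad T_1=1+5\varepsilon+O(\varepsilon^2),\quad T_2=\tfrac1{1-\varepsilon},\quad T_3=0,\quad T_4=1,\quad T_5=3.$$

*Its functions $h_j$ are analytic near $T_j$, and $h_0=h_1=h_2=h_5=0$. Every orbit that starts close enough to the cycle joins it within a fixed number of steps.*

*Proof.* Put $\omega=\varepsilon(1-\varepsilon)$. After rescaling $u$ and $h$, we may use the squared norm $\omega t^2+\|v\|^2$ in (5). For a parameter $\nu$, choose $a,b\in\mathbb R^2$ with

$$\|a\|=1,\qquad\|b\|^2=\nu,\qquad\langle a,b\rangle=-3(\nu+\omega).$$

This is possible if $9(\nu+\omega)^2<\nu$. Let $h_3=a$ and, for now, $h_4=(1+\varepsilon)a+b$.

Start from $P_1=(t_1,0)$ and $P_2=(t_2,0)$ with $t_1\ne t_2$. Then $P_3=(0,0)$ and $t_4=t_2/(1+\omega t_2^2)$. For $t_2=T_2$, we get $P_4=(1,\varepsilon a)$ and $v_4=a+b$. The next step puts weight $-\langle a,b\rangle/(\nu+\omega)=3$ on $P_4$, so

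$$P_5=\big(3,\ (1+3\varepsilon)a+3b\big).$$

Let $\theta$ be the weight of $P_4$ in the step producing $P_6$, and $\theta'$ the weight of $P_6$ in the step producing $P_7$. Then $P_6=(3-2\theta,\theta h_4)$. Writing $\doteq$ for equality up to $O(\varepsilon^2+\nu^2)$,

$$\theta=\frac{6\omega+\langle u_5,u_5+v_4\rangle}{4\omega+\|u_5+v_4\|^2}\doteq\frac{2-15\varepsilon-18\nu}{4-32\varepsilon-32\nu}\doteq\frac12+\frac\varepsilon4-\frac\nu2,$$

$$\theta'=\frac{6\omega\theta+\langle u_5,u_5-u_6\rangle}{4\omega\theta^2+\|u_5-u_6\|^2}\doteq\frac{2-21\varepsilon-16\nu}{1-17\varepsilon-3\nu}\doteq2+13\varepsilon-10\nu.$$

Moreover, $u_7=u_8=0$ and

$$t_7=3-2\theta\theta'\doteq1-14\varepsilon+12\nu,\qquad t_8=\frac{t_7\|u_6\|^2}{\|u_6\|^2+\omega(t_6-t_7)^2}\doteq1-18\varepsilon+12\nu.$$

These scalars are rational in $(\varepsilon,\nu)$ and regular at the origin. By the implicit function theorem, $t_8=T_2$ for some $\nu=\frac{19}{12}\varepsilon+O(\varepsilon^2)$. This value satisfies $9(\nu+\omega)^2<\nu$ and gives $t_7=1+5\varepsilon+O(\varepsilon^2)\ne T_2$. Taking $t_1=t_7$ closes the cycle.

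Now fix $\varepsilon$. Near the cycle, $t_8$ is analytic in $t_2$ and the value $h_4$. Its derivative in $h_4$ is nonzero, because $\partial t_8/\partial\nu\ne0$. Also, $t_4$ determines $t_2$ locally. The implicit function theorem therefore gives an analytic function $h_4(t)$, with the same value at $t=1$, for which $t_8=T_2$ for all $t_2$ near $T_2$. Any nearby orbit has $u_7=u_8=0$, so it lies on the cycle from $P_{14}$ onwards. ∎

The outward drift will be governed by the affine functions

$$\Lambda_\zeta(t)=\sum_{j=0}^5(\zeta T_{j+1}-1)\frac{t-T_j}{T_{j+1}-T_j},\qquad0.8\le\zeta\le1.2,$$

where indices are taken modulo six. At $t=T_1$, the six terms tend to $\zeta-1$, $0$, $0$, $\zeta-1$, $0$, $4\zeta-2$ as $\varepsilon\to0$, with sum $6\zeta-4$. The slope is $\Lambda_\zeta'=(1-\zeta)/(4\varepsilon)+O(1)$. We fix $\varepsilon$ so small that the $T_j$ are distinct, lie in $[0,3]$, satisfy $1<T_1<1.1$, and

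$$\Lambda_\zeta(T_1)\ge\tfrac12,\qquad\Lambda'_\zeta\ge1\ \text{ if }\zeta\le0.9,\qquad\Lambda'_\zeta\le-1\ \text{ if }\zeta\ge1.1.\tag{6}$$

Next we pass to arbitrary memory and remove the clock. Call an index *main* if it is $0$ or $1$ modulo $m+1$, and a *filler* otherwise. List the main indices as $k_0<k_1<\cdots$. Each window $I_k$ with $k\ge1$ contains exactly two of them, say $k_{j-1}$ and $k_j$. Its *ideal weights* vanish on the fillers and, on these two indices, express $T_{j+1}$ as an affine combination of $T_{j-1}$ and $T_j$.

**Lemma 2.** *For every $m\ge1$ and $\iota>0$, there are $d$, a continuous $h$, and an orbit $(\hat t_k,\hat u_k)$ of (5) such that:*

*i) $h(\hat t_0)=h(\hat t_1)=\hat u_1=0$.*

*ii) The orbit converges to an exponentially stable cycle of period $3(m+1)$. The weights are unique along the orbit and the cycle.*

*iii) The abscissae $\hat t_0,\hat t_1$ are within $\iota$ of $T_0,T_1$. At each step, the weights are within $\iota$ of the ideal weights in $\ell_1$-norm, and the new abscissa is within $\iota$ of the corresponding $T_{j+1}$.*

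*Proof.* **A clocked family.** The *phase* of an index is its class modulo $3(m+1)$. For $j=1,3,5$, let $F_j$ be the group of filler phases between $k_j$ and $k_{j+1}$. Enlarge $\mathbb R^2$ by orthonormal vectors $e_i$, one for each filler phase.

At $k_j$, use the function $h_j$ of Lemma 1, except that $h_1$ is replaced by a constant

$$c\in\mathcal V=\mathbb R^2\oplus\operatorname{span}\{e_i:i\in F_5\}.$$

At a filler of phase $i$, use the constant $(e_i+q_i)/\delta$, where $q_i\in\mathbb R^2$.

Write the weight of this filler as $\delta\beta_i$. It contributes $\beta_i(\delta t_i,\,e_i+q_i-\delta u_i)$ to the combined residual and $\beta_i(\delta t_i,\,e_i+q_i)$ to the update. These expressions remain meaningful at $\delta=0$, where the least-squares problem has a unique solution because the two main abscissae differ. The recursion is thus analytic in the window and in small parameters $(\delta,q,c)$.

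After the first period, every orbit has the following property.

(∗) *If $i\in F_j$, the residuals of the two main points preceding the group $F_j$ have no $e_i$-component.*

Indeed, their $v$-parts combine only values of $h_{j-3},\dots,h_j$ and values at the previous filler group. For $j=5$, this list excludes $h_1$.

**Attracting cycles.** Let $\delta=0$ and $q=0$. Then $-\beta_i$ is the $e_i$-component of the combined main residual. For $i\in F_j$, it vanishes by (∗) up to the computation of $P_{k_{j+1}}$. Hence it also vanishes when $P_{k_{j+2}}$ is computed. If $c=0$, it vanishes until the filler leaves the window.

At zero parameters, the main points therefore follow the model of Lemma 1, and each filler equals the next main point. Some iterate of the period map is constant near this cycle. For small parameters, that iterate is a uniform contraction of a fixed ball. We obtain an exponentially stable cycle that depends analytically on $(\delta,q,c)$.

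**The initial points.** Keep $\delta=0$. On the cycle, $u_1\in\mathcal V$. If $q=0$, then $u_1=0$ for all small $c$, since $h_5=h_0=0$ and the relevant $\beta_i$ vanish. The implicit function theorem gives an analytic $c(q)$, with $c(0)=0$, for which $u_1=c$.

Start (5) from the points $P_0,P_1$ of this cycle. When $\delta=0$, the locations of the fillers do not enter the recursion. Since the window $I_m$ is full, the orbit coincides with the cycle except possibly at the indices $2,\dots,m$.

**Separating the phases.** The orbit and the cycle have finitely many abscissae, each analytic in $q$. We claim that, for some arbitrarily small $q$, abscissae of different phases are different. It suffices to show that none of these finitely many differences vanishes identically. As the $T_j$ are distinct, we need only compare a filler $i\in F_j$ with a later phase $i'\le k_{j+1}$.

Set all vectors $q_l$ except $q_i$ to zero. The construction above can then be carried out in $\mathbb R^2\oplus\mathbb Re_i$, with all other $\beta_l$ equal to zero. By uniqueness, it gives the same $c(q)$ and the same cycle. On both the orbit and the cycle, phase $i$ is now computed from the main pair alone. Phase $i'$ is computed from the same pair and the filler $i$.

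Let $(\bar t,\bar v)$ be the minimal combined residual of the pair, and $(\Delta t,\Delta v)$ the difference of its two residuals. If the two abscissae agree, so do the main weights. By (∗), the normal equations then give

$$\beta_i\langle q_i,\Delta v\rangle=0,\qquad\beta_i(1+\|q_i\|^2)=-\langle q_i,\bar v\rangle.$$

Hence $\langle q_i,\bar v\rangle\langle q_i,\Delta v\rangle=0$. At $q=0$, however,

$$\langle\bar v,\Delta v\rangle=-\bar t\,\Delta t=-T_{j+1}(T_j-T_{j-1})\ne0,$$

because $j$ is odd. The product is therefore nonzero for small $q_i\neq0$ in any fixed direction orthogonal to neither of these two vectors. This proves the claim.

**Removing the clock.** Fix such a $q$, together with $c(q),P_0,P_1$, and take $\delta>0$ small. The orbit changes little, uniformly in time. The abscissae of different phases thus stay in the interiors of disjoint compact sets. On each set, define $h$ as the function of that phase, and extend it continuously. This gives ii), and iii) holds when $q$ and $\delta$ are small.

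Finally, let $\ell$ be the affine mapping with $\ell(t_0)=0$ and $\ell(t_1)=c$. Replacing $h$ by $h-\ell$ and $u_k$ by $u_k-\ell(t_k)$ preserves (5) and gives i). ∎

A *$\xi$-orbit* is a sequence that starts within $\xi$ of the two initial points in Lemma 2 and obeys (5) with errors of norm at most $\xi$ in each residual and each update. The residual errors may lie in a larger space, since the weights depend only on inner products.

For small $\xi$, all $\xi$-orbits are uniformly bounded, have unique weights, and satisfy iii) with $2\iota$ in place of $\iota$. To see this, choose an iterate of the period map that sends a small ball about the cycle into the concentric ball of half the radius. The weights depend continuously on affinely independent residuals. Thus, for small $\xi$, a $\xi$-orbit follows the exact orbit into this ball, stays near the cycle, and returns to the ball after each such block of periods.

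## 5. FROM THE MODEL TO CONSTRAINED OPTIMIZATION

Assume that the mapping $E$ in (3) is not linear, and let it act blockwise on $\mathbb R^{pN}$. The next lemma adapts the universal approximation argument of Leshno et al. [16].

**Lemma 3.** *The function $h$ is a uniform limit on $[-1,4]$ of functions*

$$\tilde h(t)=WE\big(V(1,t)\big),\qquad V\in\mathbb R^{pN\times2},\quad W\in\mathbb R^{d\times pN},$$

*such that $\operatorname{rank}W=d$ and $\tilde h(t)=o(|t-\hat t_1|)$ as $t\to\hat t_1$. If $p=1$ and $E(z)=\max(-z,0)$, we may also require $V(1,\hat t_1)>0$.*

*Proof.* Apart from the rank condition, it suffices to treat $d=1$. Functions of the stated form, with $N$ arbitrary, make up a vector space. It contains all affine functions, since $E(\ell(t)z)=\ell(t)E(z)$ for every positive affine function $\ell$.

As $E$ is not linear, some function $\psi(t)=\langle z_0,E(z_1+tz_2)\rangle$ is Lipschitz and not affine. For every $\lambda\in\mathbb R$ and almost every $\tau$, the space contains

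$$\psi(\tau+\lambda(t-\hat t_1))-\psi(\tau)-\lambda\psi'(\tau)(t-\hat t_1),\tag{7}$$

which is $o(|t-\hat t_1|)$.

Suppose that a signed measure on $[-1,4]$ annihilates all the functions (7). By convolving in $\tau$, we may replace $\psi$ by a smooth, Lipschitz, non-affine function, which cannot be a polynomial. Differentiating at $\lambda=0$ shows that the measure annihilates $(t-\hat t_1)^j$ for all $j\ge2$. It is therefore supported at $\hat t_1$ and annihilates $h$. The Hahn–Banach theorem gives the approximation.

For $E(z)=\max(-z,0)$, use instead $E(\tau-t)$ with $\tau>\hat t_1$ and $E(t-\tau)$ with $\tau<\hat t_1$. These span the continuous piecewise linear functions that vanish near $\hat t_1$.

To obtain full rank, append $d$ zero blocks to $V$, or $d$ rows $(1,0)$ in the last case. The corresponding columns of $W$ can be chosen freely. ∎

We can now define the Hessian. Fix a small $\iota$, depending only on $\varepsilon$ and $m$ as specified below, and take $h$ and $\xi$ from Section 4. Let $M_0$ bound the $\ell_1$-norms of the weights of all $\xi$-orbits. Choose $\tilde h$ within $\xi/(2M_0)$ of $h$.

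The matrix $Y=W^\top(WW^\top)^{-1/2}$ is an isometry, and $B=YW$ is symmetric positive semidefinite. We use $Y$ to identify $\mathbb R^d$ with the range of $B$. For small $\eta>0$, put $\kappa=\sqrt\eta$, $D=\operatorname{diag}(\kappa,1)$ and

$$Q=\exp\left(\eta^2\begin{bmatrix}0&-V^\top\\V&0\end{bmatrix}\right),\qquad A=Q\begin{bmatrix}I-\eta^3D&0\\0&\eta B\end{bmatrix}Q^\top.$$

Then $0\preceq A\prec I$, and the Hessian will be $I-A$. For $y=(y',z)\in\mathbb R^2\times\mathbb R^{pN}$, define

$$\hat g(y)=A\,(y',\,z+E(z)).$$

We use coordinates $(w,u)$ given by $y=Q(w,\eta^3u)$. Let $\bar y$ be the point with

$$w=(1,\hat t_1),\qquad u=\lambda\hat u_0,\qquad\text{where }\lambda=\frac{\eta^3\hat t_1}{\hat t_0-\hat t_1}.$$

An *inexact run* is a finite or infinite sequence of pairs $(y_k,g_k)$ with

$$\|y_0-\bar y\|\le\eta^8,\qquad\|g_k-\hat g(y_k)\|\le\eta^8\|y_k\|,\qquad\Big\|y_{k+1}-\sum_{i\in I_k}\alpha_i^kg_i\Big\|\le\eta^8\|y_k\|,$$

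where $\alpha^k$ is computed from the residuals $g_i-y_i$.

**Proposition 1.** *If $\iota$ and then $\eta$ are small enough, there are $M$, $c_0>0$ and $\chi>1$ such that, along every inexact run, the weights are unique and $\|\alpha^k\|_1\le M$. Moreover, the first two entries of $y_k$ have the form $s(1,t)$ with $s\ge c_0\chi^k$ and $-0.1\le t\le3.1$.*

*Proof.* All $O$- and $o$-terms refer to $\eta\to0$ and are uniform in $k$.

**The mapping.** We have $z=\eta^2Vw+O(\eta^6\|w\|+\eta^3\|u\|)$. The off-diagonal blocks of $Q$ are $O(\eta^2)$, and its diagonal blocks are $I+O(\eta^4)$. Hence the coordinates of $\hat g(y)$ are

$$w^+=(I-\eta^3D)w+\eta^4\phi(w,u),\qquad u^+=BE(Vw)+O(\eta\|u\|+\eta^4\|w\|),\tag{8}$$

where $\phi(0)=0$ and $\phi$ is Lipschitz, uniformly in $\eta$. Write $w=(s,\tau)=s(1,t)$ with $s>0$, so that $BE(Vw)=s\tilde h(t)$. When $t\in[-1,4]$ and $u/s$ is bounded,

$$\eta^{-3}Q^\top(\hat g(y)-y)=s\big[(0,\,-t,\,\tilde h(t)-u/s)+o(1)\big].\tag{9}$$

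The errors of an inexact run are $O(\eta^8s)$ in $w$, and $O(\eta^5s)$ in $u$ and in (9). They are absorbed in all the estimates below.

**The first step.** By (8) and $\tilde h(t)=o(|t-\hat t_1|)$,

$$w_1=w_0-\eta^3Dw_0+O(\eta^4),\qquad u_1,\ u_0^+,\ u_1^+=o(\eta^3).$$

Replace the pair $(y_0,g_0)$ by

$$(y_1,g_1)+\lambda^{-1}\big[(y_0,g_0)-(y_1,g_1)\big].$$

Every window $I_k$ with $k\ge1$ that contains $0$ also contains $1$. The replacement therefore leaves the later iterates unchanged, and changes the first $m$ weight vectors by fixed invertible linear maps. The new pair has

$$w_0=\Big(1+\kappa\frac{\hat t_0-\hat t_1}{\hat t_1},\ \hat t_0\Big)+O(\eta),\qquad u_0=\hat u_0+o(1),\qquad u_0^+=o(1).\tag{10}$$

It also satisfies $w_0^+=(I-\eta^3D)w_0+O(\eta^4)$, since the two original values of $\phi$ differ by $O(\eta^3)$. By Lemma 2 i), the first two pairs now reproduce the initial data of the model up to $o(1)$.

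**One period.** Consider a window ending at an index $k\equiv1\pmod{3(m+1)}$. Define $S$, $\zeta$ and $\sigma_i$ by

$$s_i=S+\kappa\zeta\tau_i+\kappa\eta^3S\sigma_i,\qquad\sigma_{k-1}=\sigma_k=0.\tag{11}$$

Thus $S$ and $\zeta$ describe the line through $w_{k-1}$ and $w_k$. We prove the following by induction over periods: $S>0$, $\zeta\in[0.8,1.2]$, $|\sigma_i|\le1$ in this window, and the points $(t_i,u_i/s_i)$ so far form a $\xi$-orbit. For $k=1$, this follows from (10), which gives $S=1+o(1)$ and $\zeta=1/\hat t_1+o(1)$.

Keep $S$ and $\zeta$ fixed during the next $3(m+1)$ steps. While the $\sigma_i$ are bounded, we have $s_i/S=1+o(1)$. By (8) and (9), each step then extends the $\xi$-orbit, with errors at most $\xi/2+o(1)$. Substituting (8) into (11) and using $\eta/\kappa\to0$ gives

$$\sigma_{l+1}=\sum_{i\in I_l}\alpha_i^l\sigma_i+\zeta t_{l+1}-1+o(1).\tag{12}$$

In particular, the $\sigma_i$ do stay bounded during the period.

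First evaluate (12) with the ideal weights and abscissae, and without the error term. Consider the affine function that interpolates $\sigma$ at the two latest main points. It starts at zero. When the main point with abscissa $T_{j+1}$ is added, it changes by

$$(\zeta T_{j+1}-1)\frac{t-T_j}{T_{j+1}-T_j}.$$

After one period, it equals $\Lambda_\zeta$. The fillers in the final window repeat the next main point, so they also lie on the graph of $\Lambda_\zeta$.

The actual weights and abscissae are within $2\iota$ of the ideal ones. Let $\ell(t)=\ell_0+\ell_1t$ interpolate the actual pairs $(\tau_i/S,\sigma_i)$ at the last two main indices. Then the coefficients of $\ell-\Lambda_\zeta$, and the numbers $\sigma_i-\ell(\tau_i/S)$ in the final window, are at most $C\iota+o(1)$ in absolute value. Here $C$ depends only on $\varepsilon$ and $m$. We choose $\iota\le1/100$ with $C\iota\le1/20$.

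For the next period, the quantities in (11) are

$$S_{\rm new}=S(1+\kappa\eta^3\ell_0),\qquad\zeta_{\rm new}=\zeta+\eta^3\ell_1,\qquad\sigma_{i,\rm new}=\frac{S}{S_{\rm new}}\big(\sigma_i-\ell(\tau_i/S)\big).$$

Thus $|\sigma_{i,\rm new}|\le1$. By (6), $\ell_1$ is positive for $\zeta\le0.9$ and negative for $\zeta\ge1.1$. Hence $\zeta_{\rm new}\in[0.8,1.2]$, which completes the induction.

**Growth.** By (6), each period multiplies $S(1+\kappa\zeta T_1)$ by

$$1+\kappa\eta^3\big(\ell(T_1)+o(1)\big)\ge1+\tfrac14\kappa\eta^3.$$

Therefore $s_k$ grows geometrically. The first two entries of $y_k$ are $w_k+O(\eta^4s_k)$. The remaining claims follow from the properties of $\xi$-orbits. ∎

*Proof of Theorem 1.* Assume i), and translate $y^\star$ to the origin. Let $\rho<1$ be the contraction factor and write $g(y)=Jy+\Delta(y)$, where $\|J\|\le\rho$ and $\Delta(y)=o(\|y\|)$. Then

$$r_{k+1}=J\sum_i\alpha_i^kr_i+\Delta(y_{k+1})-\sum_i\alpha_i^k\Delta(y_i).$$

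We have $\|y_i\|\le\|r_i\|/(1-\rho)$ and, with bounded weights, $\|y_{k+1}\|\le M\max_{i\in I_k}\|y_i\|$. Hence

$$\|r_{k+1}\|\le\rho\|r_k\|+o\big(\max_{i\in I_k}\|r_i\|\big).$$

For any $\tilde\rho\in(\rho,1)$ and small $r_0$, induction gives $\|r_k\|\le\tilde\rho^k\|r_0\|$. This proves ii).

If i) fails, construct $A$ as above. Put $x^\star=\Pi_{\mathcal C}(y^\star)$, $\gamma=1$ and

$$f(x)=\tfrac12\langle x-x^\star,(I-A)(x-x^\star)\rangle-\langle y^\star-x^\star,x\rangle.$$

Then $f$ is strongly convex, $L\le1$, and (3) gives

$$g(y^\star+y)-y^\star=A\big(\Pi_{\mathcal C}(y^\star+y)-x^\star\big)=\hat g(y)+o(\|y\|).$$

Choose $R$ so that the remainder is at most $\eta^8\|y\|$ for $\|y\|\le R$. Let $\mathcal U$ consist of the positive multiples of the open ball of radius $\eta^8$ about $\bar y$. Since $\hat g$ is positively homogeneous, every run from $y^\star+\mathcal U$ is a translated and rescaled inexact run while it stays within distance $R$ of $y^\star$. Proposition 1 gives the claim. ∎

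*Proof of Theorem 2.* Take $E(z)=\max(-z,0)$. Constrain $z$ to be nonnegative, and $y'$ to the sector of angles between $-10^\circ$ and $80^\circ$. By Proposition 1, the sector constraint is inactive along every inexact run. After a rotation of the first two variables, the feasible set is an orthant, and the proposition applies to $y\mapsto A\max(y,0)$.

We have $\bar y=A\bar x$, where $\bar x$ has coordinates

$$w=(I-\eta^3D)^{-1}(1,\hat t_1),\qquad u=\lambda\eta^{-1}B^\dagger\hat u_0.$$

Its first two entries lie inside the sector, and its $z$-block is $\eta^2V(1,\hat t_1)+O(\eta^5)$. By Lemma 3, $\bar x$ is in the interior of the orthant for small $\eta$.

Replace variable $j$ by $n_j=\lceil\Gamma^2\bar x_j^2\rceil$ copies, and add $n_0\ge1$ further variables. Let $Z$ be the isometry whose $j$th column is the normalized indicator of the $j$th group of copies. Set $G=(I-ZAZ^\top)^{1/2}$. Then $L=1$, and the mapping (2) for problem (4) satisfies

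$$g(y)=ZAZ^\top\max(y,0),\qquad g(Zy)=ZA\max(y,0).$$

By homogeneity, we may take $R=2/\Gamma$. The $j$th entry of $Z^\top x_0$ has mean $\sqrt{n_j}/\Gamma$ and variance $1/(3\Gamma^2)$. Hence $Z^\top y_1=AZ^\top x_0$ tends to $\bar y$ in probability as $\Gamma\to\infty$. Fix $\Gamma$ so that $\|Z^\top y_1-\bar y\|\le\eta^8$ with probability at least $(1+\pi_0)/2$.

Let $H$ be the norm of the component of $x_0$ orthogonal to the range of $Z$. Then $H\to\infty$ in probability as $n_0\to\infty$, while $Z^\top x_0$ stays bounded. For $k\ge1$, both $y_k$ and $r_k$ lie in the range of $Z$. Minimality in Algorithm 1 therefore gives

$$|\alpha_0^k|\,H\le\|r_k\|,\qquad1\le k\le m.$$

By induction over these $m$ steps, $\alpha_0^k\to0$ as $H\to\infty$, and the other weights tend to the unique weights of the window without index $0$. The convergence is uniform on the event above, by compactness. The weights including index $0$ are also unique, since $r_0$ is outside the range of $Z$.

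For large $n_0$, the sequence $Z^\top y_1,Z^\top y_2,\dots$ is thus an inexact run with probability at least $\pi_0$, with errors only in its first $m$ updates. The projection does not change its first two entries. Proposition 1 now gives the claim, after adjusting $M$ and $c_0$. ∎

**Remark 3.** The construction also limits the guarantees for non-degenerate problems. In the orthant problem above, before copying variables, add $\langle b,x\rangle$ with $b>0$ to the objective. The solution remains zero and becomes strictly complementary, while $g$ changes by $-b$. By Proposition 1, the run from $s\bar y$ still diverges with bounded weights whenever $s\ge\|b\|/(c_0\eta^8)$. For this family, the radius of local convergence is therefore $O(\|b\|)$.

## 6. CONCLUSIONS

We have shown that differentiability is the exact condition on a directionally differentiable projection for AA-PGD to be locally stable under bounded weights, on all the product problems in Theorem 1. Strong semi-smoothness does not suffice for any finite memory, even for nonnegative least squares with a random start near the solution. A general guarantee at degenerate solutions therefore requires a modification such as those in [6, 8, 10, 11]. Our construction uses many degenerate constraints and a finite window. We leave open whether a single degenerate constraint suffices, and what happens with full memory.

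## 7. REFERENCES

[1] D. G. Anderson, "Iterative procedures for nonlinear integral equations," *Journal of the ACM*, vol. 12, no. 4, pp. 547–560, 1965.

[2] H. F. Walker and P. Ni, "Anderson acceleration for fixed-point iterations," *SIAM Journal on Numerical Analysis*, vol. 49, no. 4, pp. 1715–1735, 2011.

[3] D. Scieur, A. d'Aspremont, and F. Bach, "Regularized nonlinear acceleration," in *Advances in Neural Information Processing Systems*, 2016, pp. 712–720.

[4] A. Toth and C. T. Kelley, "Convergence analysis for Anderson acceleration," *SIAM Journal on Numerical Analysis*, vol. 53, no. 2, pp. 805–819, 2015.

[5] V. V. Mai and M. Johansson, "Nonlinear acceleration of constrained optimization algorithms," in *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2019.

[6] V. V. Mai and M. Johansson, "Anderson acceleration of proximal gradient methods," in *International Conference on Machine Learning*, 2020.

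[7] K. Li, L. Bai, X. Wang, and H. Wang, "Anderson acceleration in nonsmooth problems: Local convergence via active manifold identification," *arXiv:2410.09420*, 2024.

[8] W. Bian and Z. Li, "A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems," *arXiv:2609.28950*, 2026.

[9] W. Bian, X. Chen, and C. T. Kelley, "Anderson acceleration for a class of nonsmooth fixed-point problems," *SIAM Journal on Scientific Computing*, vol. 43, no. 5, pp. S1–S20, 2021.

[10] W. Bian and X. Chen, "Anderson acceleration for nonsmooth fixed point problems," *arXiv:2209.10336*, 2022.

[11] J. Zhang, B. O'Donoghue, and S. Boyd, "Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations," *SIAM Journal on Optimization*, vol. 30, no. 4, pp. 3170–3197, 2020.

[12] T. Quartz, J. Liu, and H. De Sterck, "On the global convergence of Anderson acceleration," *arXiv:2612.02735*, 2026.

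[13] G. Lerman and T. Zhang, "When windowed Anderson acceleration converges faster," *arXiv:2610.30073*, 2026.

[14] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[15] A. Shapiro, "On concepts of directional differentiability," *Journal of Optimization Theory and Applications*, vol. 66, no. 3, pp. 477–487, 1990.

[16] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, no. 6, pp. 861–867, 1993.
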